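\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{An elementary proof of the gradient formula for quantum Boltzmann
machines with visible and hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a quantum Boltzmann machine calls for the gradient of the relative
entropy between a target state and the visible marginal of a thermal state.
Wilde expressed this gradient through two random unitary evolutions, one with
a logistic time and one with a high-peak tent time. His derivation rests on
formulas for the derivatives of the matrix exponential and logarithm, each
supported by its own contour integral. Here I give a short, self-contained
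proof that uses only the spectral theorem and calculus. The two densities are
the initial slope and, up to a factor of two, the average of one harmonic
function, so that the equation $u''=\omega^{2}u$ yields both of their Fourier
transforms. Three equalities then give the difference quotient of the relative
entropy exactly, and the gradient follows by continuity. No formula for a
matrix derivative, contour integral, or Fourier inversion is needed. The same
argument covers the Petz--Tsallis relative entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

The learning rule of a classical Boltzmann machine compares two averages of an
energy term. In the first, the visible units follow the data, and in the
second, they follow the model \cite{AHS85}. For quantum Boltzmann machines
\cite{Amin18,KW17} without hidden units, Kieferov\'a and Wiebe found a rule of
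the same shape \cite[Eq.~(4)]{KW17}. Hidden units make the problem harder,
because a partial trace then separates the logarithm in the objective function
from the exponential in the model.

Wilde \cite[Theorem~8]{Wil25} obtained a rule for arbitrary quantum visible and
hidden units, in a form that a quantum computer can estimate. It is restated
below as Theorem~\ref{thm:main}. His proof, the only one I know of, applies the
chain rule, inserts two derivative formulas, and moves the resulting channels
onto the target state by taking adjoints. Most of the work lies in the two
formulas:
\begin{itemize}
\item The formula for the exponential \cite[Lemma~1]{Wil25} is quantum belief
propagation \cite{Has07,PKPW24}. It comes from expanding Duhamel's formula in
an eigenbasis (see \cite{Alh23}). Its density is identified in
\cite[Appendix~B]{AAKS21} by Fourier inversion, contour integration, and an
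infinite sum of residues.
\item The formula for the logarithm \cite[Lemma~3]{Wil25} is due to Sutter,
Berta, and Tomamichel \cite[Lemma~3.4]{SBT17}, who start from the resolvent
representation. The scalar integral that it requires is proved in
\cite[Appendix~A]{Wil25} by another Fourier inversion, another contour integral
with infinitely many residues, and a limit in a parameter.
\end{itemize}
The Daleckii--Krein theorem can replace both Duhamel's formula and the
resolvent representation, but the two Fourier integrals then still have to be
evaluated.

\subsection{Summary of contributions}

I prove Wilde's theorem in full, assuming none of the results just listed. Two
changes shorten the argument.

First, one calculation replaces the two contour integrals. Both densities can
be read off from a single harmonic function on a strip, whose cosine transform
satisfies $u''=\omega^{2}u$. The value of $u'(0)$ gives one Fourier transform,
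and the integral of $u$ gives the other (Lemma~\ref{lem:fourier}). The function
$u$ itself gives the transform needed for the Petz--Tsallis relative entropy.

Second, I compare the model at two parameter values instead of differentiating
it. A difference of logarithms can be exchanged for a difference of states, and
conversely, by checking a scalar identity on pairs of eigenvectors
(Lemma~\ref{lem:diff}). A difference of states passes through the partial
trace. This gives the exact identity \eqref{eq:chain-a}--\eqref{eq:chain-c}, in
which the maps already act on the target state in the required order.

The contribution is this route to the theorem, and the tools have a long
history. The two Fourier transforms are known, as explained above. The harmonic
function is the Poisson kernel of a strip \cite{Hir52,Wid61}, and reducing
Laplace's equation to an ordinary differential equation by a Fourier transform
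is a textbook method. The same kernel appears in \cite{SBT17}, in
\cite[Appendix~A]{Wil25}, where it treats powers and the logarithm but not the
exponential, and in recent entropy identities of Yang \cite{Yang26}. Using
eigenvectors of two different operators is the basic device of double operator
integrals \cite{BS03}. Integral expressions for operator means of the kind in
Lemma~\ref{lem:diff} go back to Kosaki \cite{Kos98} and to Hiai and Kosaki
\cite{HK99}, who used them for norm inequalities.

\subsection{Paper organization}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation, explains the argument in the
classical case, and proves the two lemmas.
\item Section~\ref{sec:main} proves the gradient formula and checks it against
the case of no hidden units.
\item Section~\ref{sec:tsallis} treats the Petz--Tsallis relative entropy, and
Section~\ref{sec:conclusion} concludes.
\end{itemize}
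The complete proof of the main theorem consists of
Sections~\ref{subsec:fourier}, \ref{subsec:diff}, and \ref{subsec:gradient}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional. I write
$\{A,B\}\coloneqq AB+BA$ and $\langle A\rangle_{X}\coloneqq\Tr[AX]$. Integrals
over $t$ run over $\mathbb{R}$. The logistic and high-peak tent densities are,
respectively,
\begin{equation}
\beta(t)\coloneqq\frac{\pi}{2\left(\cosh(\pi t)+1\right)},\qquad
\gamma(t)\coloneqq\frac{2}{\pi}\ln\left|\coth\!\left(\frac{\pi t}{2}\right)\right|.
\end{equation}
Both are even and non-negative. For an even integrable function $f$ and
$\omega\in\mathbb{R}$, put
\begin{equation}
\hat{f}(\omega)\coloneqq\int dt\,f(t)\cos(\omega t)=\int dt\,f(t)\,e^{\pm i\omega t}.
\end{equation}

\subsection{The argument for classical Boltzmann machines}

This subsection is motivation only. Let $q(v)$ be a target distribution, and
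let $p(v,h)$ and $p'(v,h)$ be two strictly positive model distributions. In
terms of the logarithmic mean $m(a,b)\coloneqq\frac{a-b}{\ln a-\ln b}$, with
$m(a,a)\coloneqq a$,
\begin{align}
\sum_{v}q(v)\ln\frac{p(v)}{p'(v)}
&=\sum_{v}q(v)\,\frac{p(v)-p'(v)}{m(p(v),p'(v))}\\
&=\sum_{v,h}q(v)\,\frac{p(v,h)-p'(v,h)}{m(p(v),p'(v))}\\
&=\sum_{v,h}q(v)\,\frac{m(p(v,h),p'(v,h))}{m(p(v),p'(v))}\,
\ln\frac{p(v,h)}{p'(v,h)}.
\end{align}
The left-hand side is the change in the objective function. The last logarithm
is a difference of energies plus a constant, and the ratio of means tends to
$p(h|v)$ as $p'\to p$. This leads to the learning rule of \cite{AHS85}. The
quantum proof consists of the same three steps, with $\beta$ used to divide by
the logarithmic mean and $\gamma$ used to multiply by it.

\subsection{Fourier transforms of the two densities}\label{subsec:fourier}

\begin{lem}[Fourier transforms]\label{lem:fourier}
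The functions $\beta$ and $\gamma$ are probability densities, and for every
real $\omega\neq0$,
\begin{equation}
\hat{\beta}(\omega)=\frac{\omega}{\sinh\omega},\qquad
\hat{\gamma}(\omega)=\frac{\tanh(\omega/2)}{\omega/2}.
\end{equation}
\end{lem}

\begin{proof}
Since $\beta$ is the derivative of $\frac{1}{2}\tanh(\pi t/2)$, its integral is
one. For $|r|<1$ and $t\in\mathbb{R}$, let
\begin{equation}
g(r,t)\coloneqq\frac{\sin(\pi r)}{2\left(\cosh(\pi t)+\cos(\pi r)\right)}
=\frac{1}{2}\operatorname{Re}\tan\!\left(\frac{\pi(r+it)}{2}\right).
\label{eq:g}
\end{equation}
The second expression shows that $\partial_{r}^{2}g=-\partial_{t}^{2}g$. The
first equals $-\frac{1}{2\pi}\partial_{r}\ln(\cosh(\pi t)+\cos(\pi r))$, and it
gives
\begin{equation}
\partial_{r}g(0,t)=\beta(t),\qquad
2\int_{0}^{1}dr\,g(r,t)=\frac{1}{\pi}\ln\frac{\cosh(\pi t)+1}{\cosh(\pi t)-1}
=\gamma(t),
\label{eq:slope-average}
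\end{equation}
the latter for $t\neq0$.

Define $u_{\omega}(r)\coloneqq\int dt\,g(r,t)\cos(\omega t)$. For $r$ in a
compact subset of $(-1,1)$, the denominator in \eqref{eq:g} is at least a fixed
positive multiple of $\cosh(\pi t)$, so $g$ and its first and second partial
derivatives are uniformly $O(e^{-\pi|t|})$. We may therefore differentiate
under the integral and integrate by parts twice, obtaining
\begin{equation}
u_{\omega}''=\omega^{2}u_{\omega},\qquad u_{\omega}(0)=0,\qquad
u_{\omega}'(0)=\hat{\beta}(\omega).
\end{equation}
Hence $u_{0}(r)=r$, and $u_{\omega}(r)=\hat{\beta}(\omega)\sinh(r\omega)/\omega$
for $\omega\neq0$.

To find $\hat{\beta}(\omega)$, note that for $0<r<1$,
\begin{equation}
0\leq r-u_{\omega}(r)=\int dt\,g(r,t)\left(1-\cos(\omega t)\right)
\leq\frac{\sin(\pi r)}{2}\int dt\,\frac{1-\cos(\omega t)}{\cosh(\pi t)-1}.
\end{equation}
The last integral is finite, as its integrand is bounded near zero and decays
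exponentially. Letting $r\to1$ gives $\hat{\beta}(\omega)\sinh(\omega)/\omega=1$.
This is the first formula, and it shows that
\begin{equation}
u_{\omega}(r)=\frac{\sinh(r\omega)}{\sinh\omega}\qquad(\omega\neq0,\ |r|<1).
\label{eq:u}
\end{equation}
Finally, $g\geq0$ for $0<r<1$, so \eqref{eq:slope-average} and the
Fubini--Tonelli theorem give $\int dt\,\gamma(t)=2\int_{0}^{1}dr\,r=1$ and then
\begin{equation}
\hat{\gamma}(\omega)=2\int_{0}^{1}dr\,u_{\omega}(r)
=\frac{2(\cosh\omega-1)}{\omega\sinh\omega}=\frac{\tanh(\omega/2)}{\omega/2},
\end{equation}
which is the second formula.
\end{proof}

\subsection{Formulas for matrix differences}\label{subsec:diff}

For positive definite operators $A$ and $B$ on the same space, define the
linear maps
\begin{align}
\mathcal{L}_{A,B}(X)&\coloneqq\int dt\,\beta(t)\,
A^{-\frac{1+it}{2}}XB^{-\frac{1-it}{2}},\label{eq:L}\\
\mathcal{M}_{A,B}(X)&\coloneqq\int dt\,\gamma(t)\,
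A^{it}\,\frac{AX+XB}{2}\,B^{-it}.\label{eq:M}
\end{align}

\begin{lem}[Differences of operators and of their logarithms]\label{lem:diff}
Both maps depend continuously on $B$, and for every operator $X$,
\begin{align}
\Tr[(\ln A-\ln B)X]&=\Tr[(A-B)\,\mathcal{L}_{A,B}(X)],\label{eq:log-to-lin}\\
\Tr[(A-B)X]&=\Tr[(\ln A-\ln B)\,\mathcal{M}_{A,B}(X)].\label{eq:lin-to-log}
\end{align}
\end{lem}

\begin{proof}
For fixed $z\in\mathbb{C}$, the map $B\mapsto B^{z}$ is continuous, since
$x^{z}$ is a uniform limit of polynomials on compact subintervals of
$(0,\infty)$. Imaginary powers are unitary, so dominated convergence gives the
continuity of \eqref{eq:L} and \eqref{eq:M}.

By linearity and the spectral theorem, it suffices to check the identities for
$X=|\psi\rangle\!\langle\phi|$, where $A|\psi\rangle=a|\psi\rangle$ and
$B|\phi\rangle=b|\phi\rangle$. With $\omega\coloneqq\ln a-\ln b$, we have
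\begin{gather}
\Tr[(\ln A-\ln B)X]=\omega\Tr[X],\qquad\Tr[(A-B)X]=(a-b)\Tr[X],\\
\mathcal{L}_{A,B}(X)=\frac{\hat{\beta}(\omega/2)}{\sqrt{ab}}\,X,\qquad
\mathcal{M}_{A,B}(X)=\frac{a+b}{2}\,\hat{\gamma}(\omega)\,X.
\label{eq:multipliers}
\end{gather}
If $a=b$, both identities read $0=0$. Otherwise, Lemma~\ref{lem:fourier} and
\begin{equation}
a-b=2\sqrt{ab}\,\sinh(\omega/2)=(a+b)\tanh(\omega/2)
\label{eq:scalar}
\end{equation}
show that the two factors in \eqref{eq:multipliers} are $\omega/(a-b)$ and
$(a-b)/\omega$, as required.
\end{proof}

\section{Quantum state learning with visible and hidden units}\label{sec:main}

Let $G_{1},\ldots,G_{J}$ be arbitrary Hermitian operators on the tensor product
of a visible system $v$ and a hidden system $h$. For
$\theta\in\mathbb{R}^{J}$, set $G(\theta)\coloneqq\sum_{j}\theta_{j}G_{j}$ and
\begin{equation}
Z(\theta)\coloneqq\Tr[e^{-G(\theta)}],\qquad
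\sigma_{vh}(\theta)\coloneqq\frac{e^{-G(\theta)}}{Z(\theta)},\qquad
\sigma_{v}(\theta)\coloneqq\Tr_{h}[\sigma_{vh}(\theta)].
\end{equation}
Both states are positive definite and continuous in $\theta$. For a target
state $\rho$ on $v$, of any rank, the objective function is
\begin{equation}
D(\rho\|\sigma_{v}(\theta))\coloneqq\Tr[\rho\ln\rho]-\Tr[\rho\ln\sigma_{v}(\theta)].
\end{equation}

\subsection{Proof of the gradient formula}\label{subsec:gradient}

\begin{thm}[{Wilde \cite[Theorem~8]{Wil25}}]\label{thm:main}
For every state $\rho$, every $\theta\in\mathbb{R}^{J}$, and every
$j\in\{1,\ldots,J\}$,
\begin{equation}
\frac{\partial}{\partial\theta_{j}}D(\rho\|\sigma_{v}(\theta))
=\langle G_{j}\rangle_{\Sigma_{v\to vh}^{\theta}(\rho)}
-\langle G_{j}\rangle_{\sigma_{vh}(\theta)},
\label{eq:main}
\end{equation}
where $\Sigma_{v\to vh}^{\theta}\coloneqq
\Phi_{vh}^{\theta}\circ\Xi_{v\to vh}^{\theta}\circ\Upsilon_{v}^{\theta}$ and
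\begin{align}
\Upsilon_{v}^{\theta}(X)&\coloneqq\int dt\,\beta(t)\,
\sigma_{v}(\theta)^{-\frac{it}{2}}X\sigma_{v}(\theta)^{\frac{it}{2}},
\label{eq:Upsilon}\\
\Xi_{v\to vh}^{\theta}(R)&\coloneqq\frac{1}{2}\left\{\sigma_{vh}(\theta),\,
\sigma_{v}(\theta)^{-\frac{1}{2}}R\,\sigma_{v}(\theta)^{-\frac{1}{2}}
\otimes I_{h}\right\},\label{eq:Xi}\\
\Phi_{vh}^{\theta}(Y)&\coloneqq\int dt\,\gamma(t)\,
e^{-iG(\theta)t}Ye^{iG(\theta)t}.
\end{align}
The maps $\Upsilon_{v}^{\theta}$ and $\Phi_{vh}^{\theta}$ are quantum channels,
and $\Xi_{v\to vh}^{\theta}$ preserves Hermiticity and trace.
\end{thm}

\begin{proof}
Let $e_{j}$ be the $j$th standard basis vector, let $\varepsilon\neq0$, and put
\begin{equation}
A\coloneqq\sigma_{vh}(\theta),\qquad
B\coloneqq\sigma_{vh}(\theta+\varepsilon e_{j}),
\end{equation}
with visible marginals $A_{v}$ and $B_{v}$. By Lemma~\ref{lem:fourier},
$\Upsilon_{v}^{\theta}$ and $\Phi_{vh}^{\theta}$ are mixtures of unitary
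channels. The anticommutator of Hermitian operators is Hermitian, and
$\Tr[\Xi_{v\to vh}^{\theta}(R)]=\Tr[A_{v}A_{v}^{-1/2}RA_{v}^{-1/2}]=\Tr[R]$.
This proves the last sentence of the theorem, and in particular
$\Tr[\Sigma_{v\to vh}^{\theta}(\rho)]=1$.

The increment
$\Delta_{\varepsilon}\coloneqq D(\rho\|B_{v})-D(\rho\|A_{v})
=\Tr[(\ln A_{v}-\ln B_{v})\rho]$ satisfies
\begin{align}
\Delta_{\varepsilon}
&\overset{(a)}{=}\Tr\!\left[(A_{v}-B_{v})\,\mathcal{L}_{A_{v},B_{v}}(\rho)\right]
\label{eq:chain-a}\\
&\overset{(b)}{=}\Tr\!\left[(A-B)\left(\mathcal{L}_{A_{v},B_{v}}(\rho)
\otimes I_{h}\right)\right]\\
&\overset{(c)}{=}\Tr\!\left[(\ln A-\ln B)\,\mathcal{M}_{A,B}\!\left(
\mathcal{L}_{A_{v},B_{v}}(\rho)\otimes I_{h}\right)\right].
\label{eq:chain-c}
\end{align}
Here $(a)$ is \eqref{eq:log-to-lin}, $(b)$ is the definition of the partial
trace, and $(c)$ is \eqref{eq:lin-to-log}. Because $A$ and $B$ are thermal
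states,
\begin{equation}
\ln A-\ln B=\varepsilon\left(G_{j}-c_{\varepsilon}I\right),\qquad
c_{\varepsilon}\coloneqq\frac{1}{\varepsilon}
\ln\frac{Z(\theta)}{Z(\theta+\varepsilon e_{j})}.
\label{eq:thermal}
\end{equation}

Now let $\varepsilon\to0$, so that $\mathcal{L}_{A_{v},B_{v}}\to
\mathcal{L}_{A_{v},A_{v}}$ and $\mathcal{M}_{A,B}\to\mathcal{M}_{A,A}$. Since
$A^{it}$ equals $e^{-iG(\theta)t}$ up to a phase, the definitions \eqref{eq:L}
and \eqref{eq:M} read
\begin{equation}
\mathcal{L}_{A_{v},A_{v}}(X)=A_{v}^{-\frac{1}{2}}\Upsilon_{v}^{\theta}(X)
A_{v}^{-\frac{1}{2}},\qquad
\mathcal{M}_{A,A}(Y)=\Phi_{vh}^{\theta}\!\left(\tfrac{1}{2}\{A,Y\}\right).
\label{eq:diagonal}
\end{equation}
The second factor inside the trace in \eqref{eq:chain-c} thus tends to
$\Sigma_{v\to vh}^{\theta}(\rho)$. Moreover, \eqref{eq:lin-to-log} with $X=I$
gives $\Tr[(G_{j}-c_{\varepsilon}I)\,\mathcal{M}_{A,B}(I)]=0$. As
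$\mathcal{M}_{A,B}(I)\to A$, it follows that
$c_{\varepsilon}\to\langle G_{j}\rangle_{A}$. Therefore
\begin{equation}
\lim_{\varepsilon\to0}\frac{\Delta_{\varepsilon}}{\varepsilon}
=\Tr\!\left[\left(G_{j}-\langle G_{j}\rangle_{A}I\right)
\Sigma_{v\to vh}^{\theta}(\rho)\right]
=\langle G_{j}\rangle_{\Sigma_{v\to vh}^{\theta}(\rho)}-\langle G_{j}\rangle_{A}.
\end{equation}
So the partial derivative exists and is given by \eqref{eq:main}.
\end{proof}

\subsection{Consistency check: visible units only}

The two factors in \eqref{eq:multipliers} are reciprocal, including when $a=b$,
so $\mathcal{M}_{A,B}$ is the inverse of $\mathcal{L}_{A,B}$. If the hidden
system is trivial, then \eqref{eq:diagonal} shows that
$\Sigma_{v\to vh}^{\theta}=\mathcal{M}_{A,A}\circ\mathcal{L}_{A,A}$ is the
identity map. The gradient becomes
$\langle G_{j}\rangle_{\rho}-\langle G_{j}\rangle_{\sigma_{v}(\theta)}$, in
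agreement with \cite[Eq.~(4)]{KW17} and \cite[Section~3.4]{Wil25}.

\section{Extension to the Petz--Tsallis relative entropy}\label{sec:tsallis}

Fix $q\in(0,1)\cup(1,2]$, put $r\coloneqq1-q$, and define
\begin{equation}
Q_{q}(\rho\|\sigma)\coloneqq\Tr[\rho^{q}\sigma^{1-q}],\qquad
D_{q}(\rho\|\sigma)\coloneqq\frac{Q_{q}(\rho\|\sigma)-1}{q-1}.
\end{equation}
For $q<2$, let $\beta_{r}(t)\coloneqq g(r,t)/r\geq0$. This is a probability
density because $u_{0}(r)=r$, and \eqref{eq:u} says that
\begin{equation}
\hat{\beta}_{r}(\omega)=\frac{\sinh(r\omega)}{r\sinh\omega}\qquad(\omega\neq0).
\label{eq:beta-r}
\end{equation}
At $q=2$ the expression for the density degenerates, and $\beta_{-1}(t)\,dt$ is
to be read as the unit point mass at $t=0$ (compare \cite[Eq.~(32)]{SBT17}).
With this convention, \eqref{eq:beta-r} holds for $r=-1$ as well.

\begin{thm}[{Wilde \cite[Section~6.1]{Wil25}}]
Define $\Sigma_{v\to vh}^{\theta,q}$ in the same way as
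$\Sigma_{v\to vh}^{\theta}$, but with $\beta_{1-q}$ in place of $\beta$ in
\eqref{eq:Upsilon} and with $\sigma_{v}(\theta)^{-q/2}$ in place of
$\sigma_{v}(\theta)^{-1/2}$ in \eqref{eq:Xi}. Then
\begin{equation}
\frac{\partial}{\partial\theta_{j}}D_{q}(\rho\|\sigma_{v}(\theta))
=\langle G_{j}\rangle_{\Sigma_{v\to vh}^{\theta,q}(\rho^{q})}
-Q_{q}(\rho\|\sigma_{v}(\theta))\,\langle G_{j}\rangle_{\sigma_{vh}(\theta)}.
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal{L}_{A,B}^{q}(X)\coloneqq\int dt\,\beta_{r}(t)\,
A^{-\frac{q+it}{2}}XB^{-\frac{q-it}{2}}$. In the notation of the proof of
Lemma~\ref{lem:diff}, this map multiplies $|\psi\rangle\!\langle\phi|$ by
$(ab)^{-q/2}\hat{\beta}_{r}(\omega/2)$. For $a\neq b$, this factor equals
$\frac{a^{r}-b^{r}}{r(a-b)}$, by \eqref{eq:beta-r}, \eqref{eq:scalar}, and
$a^{r}-b^{r}=2(ab)^{r/2}\sinh(r\omega/2)$. That proof therefore shows that
$\mathcal{L}_{A,B}^{q}$ is continuous in $B$ and that
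\begin{equation}
\frac{1}{r}\Tr[(A^{r}-B^{r})X]=\Tr[(A-B)\,\mathcal{L}_{A,B}^{q}(X)].
\label{eq:power-to-lin}
\end{equation}
Now take $A$ and $B$ as in the proof of Theorem~\ref{thm:main}. Using
\eqref{eq:power-to-lin} in place of step $(a)$, followed by $(b)$, $(c)$, and
\eqref{eq:thermal}, we find that
\begin{align}
\frac{D_{q}(\rho\|B_{v})-D_{q}(\rho\|A_{v})}{\varepsilon}
&=\frac{1}{r\varepsilon}\Tr[(A_{v}^{r}-B_{v}^{r})\rho^{q}]\\
&=\Tr\!\left[(G_{j}-c_{\varepsilon}I)\,\mathcal{M}_{A,B}\!\left(
\mathcal{L}_{A_{v},B_{v}}^{q}(\rho^{q})\otimes I_{h}\right)\right].
\end{align}
As $\varepsilon\to0$, this tends to
$\Tr[(G_{j}-\langle G_{j}\rangle_{A}I)\,\Sigma_{v\to vh}^{\theta,q}(\rho^{q})]$.
The claim follows because
\begin{equation}
\Tr[\Sigma_{v\to vh}^{\theta,q}(\rho^{q})]
=\Tr[A_{v}\,\mathcal{L}_{A_{v},A_{v}}^{q}(\rho^{q})]
=\Tr[A_{v}^{1-q}\rho^{q}]=Q_{q}(\rho\|A_{v}),
\end{equation}
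by cyclicity of the trace.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Wilde's gradient formula follows from one ordinary differential equation and a
comparison of two thermal states. The proof also explains the form of
$\Sigma_{v\to vh}^{\theta}$. This map divides by a logarithmic mean on the
visible system and multiplies by a logarithmic mean on the joint system, just
as $p(h|v)$ divides by $p(v)$ and multiplies by $p(v,h)$.

The gradient formulas in \cite{Wil25} for restricted, quantum--classical, and
classical--quantum machines are special cases of the two theorems proved here.
I have not revisited the quantum algorithms of that paper or their cost
analysis. Since \eqref{eq:chain-a}--\eqref{eq:chain-c} hold for steps of any
size, a natural question is whether those algorithms can be adapted to estimate
finite changes of the objective function, for use in a line search.

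\end{document}
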